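# Bayesian Stacking of $g$ Priors Has the Oracle Property Half of the Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A weighted average of posterior means under Zellner's $g$ priors is again the posterior mean under a $g$ prior. Over a fine grid, stacking these priors and selecting one of them therefore search the same set of predictors, and could be expected to agree. This paper shows that they do not when the number of covariates is proportional to the sample size. The leave-one-out stacking weights and the loss of the stack converge to random limits, which are derived explicitly. For Gaussian covariates, the limit attains the in-sample oracle loss with probability exactly one half, whatever the signal strength, covariance matrix or aspect ratio. With the remaining probability, stacking is strictly worse than selection in sample and strictly better on new covariates. The oracle property is restored exactly when the size of the validation folds diverges. When the leverages vary enough, the leave-one-out stack instead attains the out-of-sample oracle loss, which selection misses.

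## 1 Introduction

Stacking combines candidate models with weights chosen by cross-validation (Stone, 1974; Wolpert, 1992). In its Bayesian form, the candidates are posterior means or predictive distributions (Clyde and Iversen, 2013; Yao et al., 2018). The usual frequentist guarantee for such a method is an *oracle property*: the estimated weights do asymptotically as well as the best weights (Hansen and Racine, 2012). Building on Zhao et al. (2020), Zulj et al. (2024) prove this property for stacks of linear regressions with normal priors, when the leverages are $O(n^{-1})$. Their leading example is the $g$ prior of Zellner (1986). In simulations with 14 Gaussian covariates and 50 or 100 observations, they find that stacking $g$ priors predicts new data at least as well as selecting one by cross-validation.

This example has a special feature. Every candidate is a multiple of the least squares fit, so every stack is itself a $g$ prior fit. On a coarse grid, stacking can gain by interpolating between the candidates. On a fine grid there is nothing left to interpolate, and it is natural to ask whether stacking can then differ from selection at all. The question is studied here with the ratio $p/n$ of covariates to observations held fixed.

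Existing theory for this regime suggests that the two should agree. Leave-one-out cross-validation tunes ridge regression optimally (Patil et al., 2021; Hastie et al., 2022), and model averages with given weights have deterministic risk limits (Ando and Komaki, 2023; Chen et al., 2026). Weights of Mallows type satisfy oracle inequalities for general affine estimators (Bellec, 2018; Peng, 2026).

The closest negative results are of two kinds. The first concerns biased risk estimates. Moscovich and Rosset (2022) show that preprocessing which uses the held-out covariates can bias cross-validation, and Bellec et al. (2025) show that generalized cross-validation is inconsistent for finite ensembles. The second concerns randomness that does not vanish. Selected models and estimated weights can have random limits when the candidates are nearly equivalent (Shao, 1993; Hjort and Claeskens, 2003; Zhang and Liu, 2019). In those settings, the competing fits differ in loss by $O_p(n^{-1})$ per observation. Here they differ by a constant, so the loss per observation itself stays random. This paper aims to

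1. Derive the limit distribution of the stacking weights and of the loss, for general sets of $g$ priors and folds of any fixed size,
2. Show that, for Gaussian covariates, the oracle property holds if and only if the fold size diverges, and
3. Show that sufficiently unequal leverages make the leave-one-out stack optimal out of sample, while selection remains suboptimal.

The results have a common cause. The $g$ prior depends on the covariates of the held-out observations, so a candidate shrinks more in cross-validation than it does in prediction. The two shrinkage factors are related nonlinearly. To first order, the criterion determines the average of the first factor, while the prediction uses the average of the second. The choice among the resulting near-ties is made by the small differences between the leverages.

Section 2 describes the procedure, and Section 3 states the theorems. Section 4 evaluates the limits in some examples, and Section 5 concludes. The proofs are in the appendices.

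## 2 Notation and Preliminaries

Suppose that $y=X\beta+\varepsilon$, where $X$ is an $n\times p$ matrix with rows $x_i^T$ and $p<n$. Let $W=X^TX$, $H=XW^{-1}X^T$ and $\hat\beta=W^{-1}X^Ty$. For a matrix, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_F$ the Frobenius norm. A subscript $J$ selects the observations in $J$, and a subscript $-J$ removes them.

### 2.1 Candidate models

Candidate $M_g$ has a normal likelihood with working variance $\sigma_0^2$, and prior $\beta\sim\mathcal N(0,g\sigma_0^2W^{-1})$. Its posterior mean is $s(g)\hat\beta$, where $s(g)=g/(1+g)$. The values $g=0$ and $g=\infty$ represent the point mass at zero and the flat prior, and all formulas extend to them by continuity.

The candidates form a closed set $\mathcal G_n\subset[0,\infty]$, such as a grid. The weights $w$ range over the set $\mathcal W$ of probability measures on $\mathcal G_n$, which for a grid is the unit simplex. The stacked estimator is
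$$
\bar\beta(w)=s(w)\hat\beta,\qquad s(w)=\int s(g)\,dw(g).
$$
A single candidate $g$ is identified with the point mass $\delta_g$.

### 2.2 Bayesian stacking

Split the observations into $n/k$ fixed folds of size $k$, so that $k=1$ gives leave-one-out cross-validation. Bayesian cross-validation removes the likelihood of a fold and keeps the prior, as in Zulj et al. (2024). The prediction of fold $J$ under $M_g$ is therefore
$$
X_J(W_{-J}+W/g)^{-1}X_{-J}^Ty_{-J},\qquad W_{-J}=X_{-J}^TX_{-J}. \tag{1}
$$

Let $\tilde y$ collect the cross-validated least squares predictions, and let $T$ be block diagonal with blocks $T_J=(I-H_{JJ})^{-1}$. By Lemma A.1, the squared cross-validation error of the stack is
$$
\mathrm{CV}(w)=\|y-\Phi_w(T)\tilde y\|^2,\qquad \Phi_w(t)=\int\frac{g}{g+t}\,dw(g). \tag{2}
$$
The stacking weights $\hat w$ are any measurable minimizer of (2) over $\mathcal W$. The selected candidate $\hat g$ is any measurable minimizer over $\mathcal G_n$. The criterion evaluates $\Phi_w$ at the eigenvalues of $T$, whereas the final estimator uses $s(w)=\Phi_w(1)$.

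### 2.3 Extremal distributions

The limit of the weights solves a moment problem. Let $\mathcal K\subset[0,1]$ be compact, and let $\min\mathcal K<a<\max\mathcal K$. The variances of the distributions on $\mathcal K$ with mean $a$ fill an interval $[V_-,V_+]$.

For $V$ in this interval, consider the distributions on $\mathcal K$ with mean $a$ and variance $V$. Denote by $\nu_V^+$ the one with the largest third moment, and by $\nu_V^-$ the one with the smallest. Each is unique and has at most three atoms (Lemma A.2). They are the principal representations of classical moment theory (Karlin and Studden, 1966).

## 3 Asymptotic optimality

Two loss functions are considered:
$$
L_{\rm in}(w)=n^{-1}\|X\bar\beta(w)-X\beta\|^2,\qquad 
L_{\rm out}(w)=\|\Sigma^{1/2}\{\bar\beta(w)-\beta\}\|^2,
$$
where $\Sigma$ is the covariance matrix of the covariates. The theorem of Zulj et al. (2024) concerns in-sample loss, and their simulations measure out-of-sample loss. Write
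$$
r_{\rm in}(w)=\frac{L_{\rm in}(w)}{\inf_{\mathcal W}L_{\rm in}},\qquad 
r_{\rm out}(w)=\frac{L_{\rm out}(w)}{\inf_{\mathcal W}L_{\rm out}}.
$$
The oracle property states that the relevant ratio tends to one in probability. All parameters and distributions below may depend on $n$.

**Assumption 1.** $p/n\to\gamma\in(0,1)$, and $x_i=\sqrt{p\rho_i}\,\Sigma^{1/2}u_i$. Here $\Sigma$ is positive definite, the $u_i$ are uniform on the unit sphere, and the $\rho_i>0$ are identically distributed with mean one. All these variables are independent.

**Assumption 2.** The errors are i.i.d. and independent of $X$, with mean zero, variance $\sigma^2$ and $\mathbb E\varepsilon_i^4/\sigma^4=O(1)$. Moreover, $\theta_n=\beta^T\Sigma\beta/\sigma^2\to\theta\in(0,\infty)$.

**Assumption 3.** The nonrandom sets $\mathcal G_n$ converge to a closed set $\mathcal G$, in the Hausdorff distance induced by $|s(g)-s(g')|$. With $g_*=\theta/\gamma$, it holds that $\min\mathcal G<g_*<\max\mathcal G$.

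Assumption 3 covers both fixed grids and grids that become dense. Define
$$
m=\frac{\gamma}{1-\gamma},\qquad \ell_c(s)=\theta(1-s)^2+cs^2,\qquad 
s_*=\frac{\theta}{\theta+\gamma},\qquad a=\frac{\theta}{\theta+m}.
$$
For Gaussian covariates, the limiting losses of $s\hat\beta$ are $\sigma^2\ell_\gamma(s)$ in sample and $\sigma^2\ell_m(s)$ out of sample; see Dicker (2013) for the latter. The respective minimizers are $s_*=s(g_*)$ and $a$, and $a<s_*$.

### 3.1 Folds of fixed size

The first theorem concerns designs whose leverages are nearly equal.

**Assumption 4.** $\sqrt{p/2}\,(\rho_1-1)$ converges in distribution to $\mathcal N(0,\kappa)$, for some $\kappa\in[0,\infty)$, and each of its absolute moments is $O(1)$.

Gaussian covariates have $\kappa=1$, and covariates with $\rho_i=1$ have $\kappa=0$. Multivariate $t$ covariates with $p/c$ degrees of freedom have $\kappa=1+c$.

Under Assumption 4, the eigenvalues of $T$ tend to $1+m$. In cross-validation, candidate $g$ then shrinks by the factor $\phi(g)$, and in prediction by $s(g)=\psi(\phi(g))$, where
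$$
\phi(g)=\frac{g}{g+1+m},\qquad \psi(x)=\frac{x}{1-\gamma+\gamma x}.
$$
Since $\phi(g_*)=a$, Section 2.3 applies with $\mathcal K=\phi(\mathcal G)$.

**Theorem 3.1.** *Let Assumptions 1–4 hold, and let $k$ be fixed. Put $v=(k+1)m+2\gamma(\kappa-1)$, which is positive, and let*
$$
V^*\sim\mathcal N\left(\frac{2\gamma(\kappa-1)\,a(1-a)}{v},\ \frac{1+am}{(\theta+m)v}\right). \tag{3}
$$
*Let $V$ be the point of $[V_-,V_+]$ closest to $V^*$. Let $\nu$ be $\nu_V^+$ or $\nu_V^-$, according to an independent toss of a fair coin. Then the image of $\hat w$ under $\phi$ converges in distribution to the random measure $\nu$. Moreover, with $S=\int\psi\,d\nu$,*
$$
\big(s(\hat w),\ L_{\rm in}(\hat w)/\sigma^2,\ L_{\rm out}(\hat w)/\sigma^2\big)
\ \xrightarrow{d}\ \big(S,\ \ell_\gamma(S),\ \ell_m(S)\big).
$$

**Corollary 3.2.** *Under the conditions of Theorem 3.1, suppose that $g_*\in\mathcal G$. Then selection has the in-sample oracle property, $r_{\rm in}(\hat g)\xrightarrow{p}1$, whereas*
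$$
r_{\rm in}(\hat w)\xrightarrow{d}1+\frac{(S-s_*)^2}{s_*(1-s_*)},\qquad 
\frac{L_{\rm out}(\hat w)}{L_{\rm out}(\hat g)}\xrightarrow{d}\frac{\ell_m(S)}{\ell_m(s_*)}\le1 .
$$
*Each limit equals one exactly on the event $\{V^*\le0\}$, whose probability lies strictly between zero and one. For Gaussian covariates this probability is $1/2$, for all $\gamma$, $\theta$, $\Sigma$ and $k$.*

*Proof.* Both results are proved in Appendix B. ∎

Thus the in-sample oracle property fails for stacking in a setting where it holds for selection. Out of sample the ordering is reversed: in the limit, stacking is never worse than selection, and is strictly better with positive probability.

**Remark 3.1.** If $g_*\notin\mathcal G$, as is typical for a fixed grid, then $V_->0$. The limit of $r_{\rm in}(\hat w)$ has the same form, and exceeds one almost surely. This happens even though some weights in $\mathcal W$ reproduce the optimal shrinkage factor $s_*$.

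**Remark 3.2.** When all regressors are jointly Gaussian, omitted ones can be absorbed into $\beta$ and $\varepsilon$ by linear projection. The theorem then covers misspecified candidates, with the losses measured from the best linear predictor.

### 3.2 Growing folds

The variance in (3) decreases with $k$, which suggests that larger folds remove the randomness. The next theorem confirms this.

**Theorem 3.3.** *Let Assumptions 1–3 hold with Gaussian covariates and $g_*\in\mathcal G$. Let the fold size $k=k_n$ satisfy $\limsup k/n<\min(\gamma,1-\gamma)$. Then*
$$
r_{\rm in}(\hat w)\xrightarrow{p}1\quad\text{if and only if}\quad k\to\infty .
$$
*When $k\to\infty$, the weights $\hat w$ converge weakly to $\delta_{g_*}$ in probability.*

*Proof.* See Appendix C. ∎

For example, if $0.1<\gamma<0.9$, ten-fold stacking has the in-sample oracle property and leave-one-out stacking does not. The result resembles that of Shao (1993) for model selection. There, the held-out fraction must tend to one, whereas here $k$ may diverge arbitrarily slowly.

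### 3.3 Unequal leverages

The last theorem covers designs whose rows vary in length more than Assumption 4 allows.

**Assumption 5.** There are constants $\rho_\pm$ such that $0<\rho_-\le\rho_i\le\rho_+$, and $\kappa_n=p\operatorname{Var}(\rho_1)/2\to\infty$.

**Theorem 3.4.** *Let Assumptions 1–3 and 5 hold with $k=1$, $\{0,\infty\}\subset\mathcal G_n$ and $\mathcal G=[0,\infty]$. Then*
$$
r_{\rm out}(\hat w)=1+O_p(\kappa_n^{-1}),\qquad 
\int s(g)\{1-s(g)\}\,d\hat w(g)=O_p(\kappa_n^{-1/2}).
$$
*Moreover, there is a constant $c>0$ such that $r_{\rm out}(\hat g)>1+c$ and $r_{\rm in}(\hat w)>1+c$, with probability tending to one.*

*Proof.* See Appendix C. ∎

Here the stack moves its weight to the two extreme priors, whose shrinkage is the same in cross-validation and in prediction. It thereby matches the best $g$ prior for new data, which selection fails to find. The theorem allows $\operatorname{Var}(\rho_1)\to0$, so it includes designs in which the variation in row length vanishes.

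**Remark 3.3.** One may instead rebuild the prior from $X_{-J}$ in each fold. The criterion then becomes $\|y-s(w)\tilde y\|^2$, which is cross-validatory shrinkage in the sense of Stone (1974). For fixed $k$ and $\mathcal G=[0,\infty]$, Lemmas A.3 and A.5 (with $D=I$) show that stacking and selection then both have the out-of-sample oracle property.

## 4 Numerical illustration

The numbers in this section are evaluations of the limits above, and involve no simulation. Take $\mathcal G=[0,\infty]$, so that $\mathcal K=[0,1]$, and put $U=V/\{a(1-a)\}\in[0,1]$.

The distribution $\nu_V^-$ is supported on $\{0,\ a+(1-a)U\}$, and $\nu_V^+$ on $\{a(1-U),\ 1\}$. Their extremality follows by integrating the nonnegative cubics $x(x-x_0)^2$ and $(1-x)(x-x_0)^2$, with $x_0$ the other support point. The corresponding values of $S$ are
$$
S^-=\frac{a}{1-\gamma(1-a)(1-U)},\qquad 
S^+=1-\frac{(1-a)(1-\gamma)}{1-\gamma+\gamma a(1-U)} .
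$$
Hence $S$ has an atom at the in-sample optimum $s_*$, an atom at the out-of-sample optimum $a$, and a density between them.

**Table 1.** Limits for Gaussian covariates with $k=1$ and $\theta=1$. The last two columns refer to the event $S=a$.

| $\gamma$ | $s_*$ | $a$ | $\Pr(S=s_*)$ | $\Pr(S=a)$ | $r_{\rm in}(\hat w)$ | $L_{\rm out}(\hat w)/L_{\rm out}(\hat g)$ |
|---|---|---|---|---|---|---|
| 0.28 | 0.78 | 0.72 | 0.50 | 0.43 | 1.022 | 0.98 |
| 0.50 | 0.67 | 0.50 | 0.50 | 0.34 | 1.125 | 0.90 |
| 0.80 | 0.56 | 0.20 | 0.50 | 0.23 | 1.512 | 0.56 |
| 0.95 | 0.51 | 0.05 | 0.50 | 0.17 | 1.857 | 0.18 |

The first row has the aspect ratio $14/50$ used by Zulj et al. (2024). The effect there is about two percent, and it grows quickly with $\gamma$. In general, the in-sample ratio on $\{S=a\}$ is $1+a(1-a)\gamma^2/(1-\gamma)$. Its maximum over $\theta$ is $1+\gamma^2/\{4(1-\gamma)\}$, which is unbounded as $\gamma\to1$.

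The limit also distinguishes designs that have the same limiting spectrum. For $\gamma=0.5$, $\theta=1$ and $k=1$, the probability that $S=s_*$ is $0.61$ when $\kappa=0$, $0.50$ when $\kappa=1$, and $0.43$ when $\kappa=2$.

## 5 Conclusions

Stacking $g$ priors differs from selecting one, even though the two procedures have the same predictors available. In proportional dimension with nearly equal leverages, the leave-one-out stack converges to a random point between the in-sample and out-of-sample optima. For Gaussian covariates it reaches the first with probability one half, and growing folds raise this probability to one. Sufficiently unequal leverages send it to the second.

It follows that the leverage condition in the oracle theorem of Zulj et al. (2024) cannot simply be dropped. It also follows that the out-of-sample advantage of stacking over selection persists on arbitrarily fine grids. The results concern elliptical designs with $p<n$ and the stacking of posterior means. Stacking of predictive densities under the logarithmic score is not covered.

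## Appendix A: Statements and proofs of lemmas

By a change of coordinates and of scale, take $\Sigma=I$ and $\sigma=1$. Write $[M]$ for the block diagonal part of an $n\times n$ matrix $M$, the blocks being the folds. Put $Q=T-I$ and $B=I-T(I-H)$.

**Lemma A.1.** *The prediction (1) equals $g(gI+T_J)^{-1}\tilde y_J$. Moreover,*
$$
Q_J=X_JW_{-J}^{-1}X_J^T,\qquad \tilde y=By,\qquad BX=X,\qquad [B]=0,\qquad [BB^T]=Q .
$$

*Proof.* Let $Q_J'=X_JW_{-J}^{-1}X_J^T$. For $c\ge0$, multiplying out shows that
$$
X_J(W_{-J}+cX_J^TX_J)^{-1}=(I+cQ_J')^{-1}X_JW_{-J}^{-1}.
$$
Taking $c=1$ gives $H_{JJ}=(I+Q'_J)^{-1}Q'_J$, so $Q_J'=Q_J$. It also gives $(Hy)_J=T_J^{-1}(\tilde y_J+Q_Jy_J)$, which rearranges to $\tilde y=By$.

Since $W_{-J}+W/g=s(g)^{-1}\{W_{-J}+X_J^TX_J/(1+g)\}$, taking $c=1/(1+g)$ gives the formula for (1). The remaining identities follow from $HX=X$, $H^2=H$ and $[I-H]=T^{-1}$. ∎

**Lemma A.2.** *The distributions $\nu_V^\pm$ exist, are unique, and have at most three atoms.*

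*Proof.* Existence follows from compactness. Suppose that an optimizer gives positive mass to four disjoint intervals. Consider the matrix of moments of orders $0,\dots,3$ of its four restrictions. Its determinant is an integral of Vandermonde determinants of one sign, and so is nonzero. A small reweighting of the restrictions can therefore move the third moment in either direction while fixing the lower ones, contradicting optimality.

The midpoint of two optimizers is again an optimizer, so both are carried by the same set of at most three points. On such a set, the moments of orders $0,1,2$ determine the measure. ∎

The remaining lemmas require Assumptions 1 and 2, fixed $k$, and either Assumption 4 or Assumption 5. Under Assumption 4, $\max_i|\rho_i-1|\to0$ in probability. Conditioning each $\rho_i$ on $[1/2,3/2]$ then changes the law of the data by $o(1)$ in total variation, and preserves Assumption 4. Hence the $\rho_i$ may be taken to lie in $[\rho_-,\rho_+]$ in both cases, with average $\bar\rho\to1$ in probability.

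Write $\xi_n=O_L(b_n)$ if every absolute moment of $\xi_n/b_n$ is $O(1)$. Define
$$
G=XX^T/p,\qquad m_n=\operatorname{tr}W^{-1},\qquad \Xi=Q-m_n[G].
$$

Two standard bounds are used for the singular values of an $N\times q$ standard Gaussian matrix.

- They all lie in $[\sqrt N-\sqrt q-x,\ \sqrt N+\sqrt q+x]$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001, Theorem II.13).
- If $N-q\ge4$ and $x\ge1$, the smallest is below $(N-q+1)/(ex\sqrt N)$ with probability at most $x^{-(N-q)}$ (Halko et al., 2011, Proposition 10.4).

**Lemma A.3.** *The entries of $\Xi$, and the off-diagonal entries of $G$ and $H$, are $O_L(n^{-1/2})$. Thus $\|\Xi\|_F=O_p(1)$ and $\|\Xi\|=o_p(1)$. With probability tending to one, $m_n$, $\|G\|$, $\|T\|$ and $\|B\|$ are bounded by a constant. Also, $m_n\ge m-o_p(1)$. Uniformly in $w$,*
$$
L_{\rm in}(w)=\ell_\gamma(s(w))+o_p(1),\qquad L_{\rm out}(w)=\ell_{m_n}(s(w))+o_p(1),
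$$
*and the minimizer of $s\mapsto\|s\hat\beta-\beta\|^2$ is $\theta_n/(\theta_n+m_n)+O_p(n^{-1/2})$.*

*Proof.* Write $x_i=\lambda_iz_i$, with $z_i$ standard Gaussian and $\lambda_i=\sqrt{p\rho_i}/\|z_i\|$. Then $\lambda_i$ and $\max_i\lambda_i^{-1}$ are $O_L(1)$. With probability tending to one, all the $\lambda_i$ lie between two positive constants.

Let $K$ be the union of a fixed number of folds, and put
$$
M=W_{-K}^{-1},\qquad M^\circ=M-(\operatorname{tr}M/p)I,\qquad P=X_KMX_K^T .
$$
The singular value bounds give $\|M\|=O_L(n^{-1})$, as well as the stated bounds on $m_n$ and $\|G\|$. The matrix $M$ is independent of $(z_i)_{i\in K}$, and $M^\circ$ has trace zero. Hence, for $i,j\in K$,
$$
P_{ij}-(\operatorname{tr}M)G_{ij}=\lambda_i\lambda_j\,z_i^TM^\circ z_j=O_L(n^{-1/2}).
$$
For $i\ne j$, $G_{ij}=\lambda_i\lambda_jz_i^Tz_j/p=O_L(n^{-1/2})$, and so $P_{ij}=O_L(n^{-1/2})$.

For a fold $J\subset K$ and $K'=K\setminus J$, the Woodbury identity gives
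$$
Q_J=P_{JJ}-P_{JK'}(I+P_{K'K'})^{-1}P_{K'J},\qquad H_{KK}=I-(I+P)^{-1},
$$
and $0\le\operatorname{tr}M-m_n\le|K|\,\|M\|$. Expanding $(I+P)^{-1}$ around the diagonal of $P$, it follows that
$$
\Xi_{ij}=\lambda_i\lambda_jz_i^TM^\circ z_j+O_L(n^{-1})\quad(i,j\in J),\qquad 
H_{ij}=\frac{P_{ij}}{(1+P_{ii})(1+P_{jj})}+O_L(n^{-1})\quad(i\ne j). \tag{A.1}
$$
This proves the entrywise bounds. The bounds on the norms of $\Xi$ follow by summation and a union bound. Further, $\|T\|\le1+m_n\|G\|+\|\Xi\|$ and $\|B\|\le1+\|T\|$. Since $\operatorname{tr}T^{-1}=n-p$, Jensen's inequality gives
$$
n/(n-p)\le n^{-1}\operatorname{tr}T=1+m_n\bar\rho+o_p(1),
$$
so $m_n\ge m-o_p(1)$.

Finally, Chebyshev's inequality, applied given $X$, yields $\|\hat\beta-\beta\|^2=m_n+O_p(n^{-1/2})$ and $\beta^T(\hat\beta-\beta)=O_p(n^{-1/2})$. It also yields $\|H\varepsilon\|^2/n\to\gamma$ and $\varepsilon^TX\beta/n\to0$. Together with $\|X\beta\|^2/n\to\theta$, these give the statements about the losses. ∎

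Let $\Delta=(Q-m_nI)/(1+m_n)$, so that $T=(1+m_n)(I+\Delta)$.

**Lemma A.4.** *Under Assumption 4, $m_n\to m$ in probability. For any fixed collection of folds, the pairs*
$$
\sqrt n\,(\Delta_J,\Xi_J)\qquad\text{and}\qquad\sqrt n\,(G_{JJ'},H_{JJ'}),\quad J\ne J',
$$
*converge jointly, in distribution and with all moments, to centered Gaussian matrices. The limits attached to the different folds and unordered pairs of folds are mutually independent. The limit $(\Delta_0,\Xi_0)$ of $\sqrt n(\Delta_J,\Xi_J)$ satisfies*
$$
\mathbb E\Delta_0^2=vI,\qquad k^{-1}\mathbb E\operatorname{tr}(\Delta_0\Xi_0)=(k+1)m^2 .
$$
*The average of a fixed polynomial in these scaled blocks, taken over tuples of distinct folds, converges in probability to its expectation under the limit.*

*Proof.* Now $\max_i|\lambda_i-1|\to0$ in probability, so the eigenvalues of $W_{-K}$ are within a factor $1+o_p(1)$ of those of a Wishart matrix. The first two inverse moments of the Marchenko–Pastur law are $(1-\gamma)^{-1}$ and $(1-\gamma)^{-3}$. With the lower bound on the smallest singular value, this gives
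$$
\operatorname{tr}M\to m,\qquad n\operatorname{tr}M^2\to m(1+m)^2,\qquad n\|M^\circ\|_F^2\to m^2(1+m).
$$

Condition on $M$ and diagonalize it. The variables $\sqrt n\,z_i^TM^\circ z_j$ for $i\le j$, and $\sqrt n\,z_i^Tz_j/p$ for $i<j$, are then sums over $p$ independent coordinates, with coefficients that are uniformly $O_p(n^{-1/2})$. They are centered and uncorrelated, because $\operatorname{tr}M^\circ=0$.

By Lyapunov's theorem, they converge to independent normals. The first family has variance $2m^2(1+m)$ for $i=j$ and $m^2(1+m)$ for $i<j$, and the second has variance $1/\gamma$. Independently of these, $\sqrt n(G_{ii}-1)=\sqrt n(\rho_i-1)$ converges to $\mathcal N(0,2\kappa/\gamma)$.

The joint limit now follows from (A.1), from $P_{ii}\to m$, and from $(1+m_n)\Delta=\Xi+m_n([G]-I)$. Moments converge by the $O_L$ bounds. The entries of $\Delta_0$ on and above the diagonal are independent, so $\mathbb E\Delta_0^2$ is the identity times
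$$
\frac{(k+1)m^2(1+m)+m^2(2\kappa+k-1)/\gamma}{(1+m)^2}=v .
$$
The covariance with $\Xi_0$ is computed in the same way.

The folds are exchangeable, and the limits attached to disjoint tuples are independent. An average of the stated kind therefore has a convergent mean and a vanishing variance. ∎

The last lemma uses the familiar device of randomizing the direction of $\beta$. Let $O$ be an independent, uniformly distributed orthogonal matrix. Replacing $(X,\beta)$ by $(XO^T,O\beta)$ changes neither (2) nor the losses. The new design has the same law as $X$, and is independent of the new coefficient vector. One may therefore take $\beta=\sqrt{\theta_n}\,\zeta/\|\zeta\|$, with $\zeta\sim\mathcal N(0,I_p)$ independent of $(X,\varepsilon)$.

Put $\mu=X\zeta/\sqrt p$ and $\hat\theta=p\theta_n/\|\zeta\|^2=\theta_n+O_p(n^{-1/2})$. Then
$$
y=\hat\theta^{1/2}\mu+\varepsilon,\qquad \tilde y=\hat\theta^{1/2}\mu+B\varepsilon,\qquad \mu\mid X\sim\mathcal N(0,G). \tag{A.2}
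$$

**Lemma A.5.** *For a symmetric block diagonal matrix $D$, define*
$$
R_1(D)=\tilde y^TDy-\hat\theta\operatorname{tr}(DG),\qquad 
R_2(D)=\tilde y^TD\tilde y-(\hat\theta+m_n)\operatorname{tr}(DG).
$$
*There is a function $\Lambda_n=O_p(1)$ of $X$ such that, whenever $D$ is a function of $X$,*
$$
\mathbb E\big[R_j(D)^2\,1\{\hat\theta\le2\theta\}\mid X\big]\le\Lambda_n\|D\|_F^2,\qquad j=1,2 .
$$

*Proof.* By (A.2),
$$
\begin{aligned}
R_1(D)&=\hat\theta\{\mu^TD\mu-\operatorname{tr}(DG)\}+\hat\theta^{1/2}\mu^TD(I+B)\varepsilon+\varepsilon^TB^TD\varepsilon,\\
R_2(D)&=\hat\theta\{\mu^TD\mu-\operatorname{tr}(DG)\}+2\hat\theta^{1/2}\mu^TDB\varepsilon+\{\varepsilon^TB^TDB\varepsilon-\operatorname{tr}(DQ)\}+\operatorname{tr}(D\Xi).
\end{aligned}
$$
The quadratic forms in $(\zeta,\varepsilon)$ appearing here are centered given $X$, because $[B]=0$ and $[BB^T]=Q$. In independent standardized variables with bounded fourth moments, the variance of a quadratic form is at most a constant times the squared Frobenius norm of its matrix. Also, $|\operatorname{tr}(D\Xi)|\le\|D\|_F\|\Xi\|_F$. Lemma A.3 completes the proof. ∎

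## Appendix B: Proofs of Theorem 3.1 and Corollary 3.2

Put $A=\theta+m$ and $A'=1+am$. For $j=1,2,3$, let
$$
D_j=\Delta^j-\langle\Delta^j\rangle I,\qquad \langle\Delta^j\rangle=\operatorname{tr}(\Delta^jG)/\operatorname{tr}G,
$$
so that $\operatorname{tr}(D_jG)=0$ and $\|D_j\|\le2\|\Delta\|^j$. The moment bounds and a union bound show that $\|\Delta\|$ and $\|[G]-I\|$ are $O_p(n^{-0.45})$.

By Lemma A.4, $n^{j/2}\langle\Delta^j\rangle$ tends to $0$, $v$ and $0$ for $j=1,2,3$, and $\|D_j\|_F=O_p(n^{(1-j)/2})$. The blocks of $\sqrt nD_1$ and $nD_2$ converge to the mean zero matrices $\Delta_0$ and $\Delta_0^2-vI$. Since odd Gaussian moments vanish,
$$
\operatorname{tr}D_1^2\to v,\qquad \sqrt n\operatorname{tr}(D_1D_2)\to0,\qquad 
n\operatorname{tr}D_2^2\to v_2=k^{-1}\mathbb E\|\Delta_0^2-vI\|_F^2>0 . \tag{B.1}
$$

**Lemma B.1.** *Let $e=y-a\tilde y$, $Z_{1n}=\tilde y^TD_1e$ and $Z_{2n}=\sqrt n\,\tilde y^TD_2e$. Then $(Z_{1n},Z_{2n})$ converges in distribution to a pair of independent variables*
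$$
Z_1\sim\mathcal N\big(-a(k+1)m^2,\ AA'v\big),\qquad Z_2\sim\mathcal N(0,\ AA'v_2).
$$

*Proof.* Fix constants $\alpha_1,\alpha_2$, and let $D=\alpha_1D_1+\alpha_2\sqrt nD_2$. Then $\operatorname{tr}(DG)=0$, $\|D\|=o_p(1)$ and $\|D\|_F^2\to\alpha_1^2v+\alpha_2^2v_2$.

By the proof of Lemma A.5, $\tilde y^TDe$ is a polynomial in $\hat\theta^{1/2}$ with $O_p(1)$ coefficients. Hence $\hat\theta$ may be replaced by $\theta$. The statistic is then a quadratic form in $(\zeta,\varepsilon)$ whose symmetric matrix $\Gamma$ is a function of $X$, with $\|\Gamma\|=o_p(1)$ and $\|\Gamma\|_F=O_p(1)$. By Lemma A.4, its conditional mean is
$$
-a\operatorname{tr}(DQ)=-a\operatorname{tr}(D\Xi)\to-a\alpha_1(k+1)m^2 .
$$

Suppose first that the errors are Gaussian. The conditional variance is $\operatorname{tr}(DC_1DC_2)+\operatorname{tr}(DC_3DC_3)$, where
$$
C_1=\theta G+BB^T,\qquad C_2=(1-a)^2\theta G+(I-aB)(I-aB)^T,\qquad C_3=\theta G+B-aC_1 .
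$$
These are the covariance matrices of $\tilde y$ and $e$, and their cross-covariance. Their diagonal blocks converge uniformly to $AI$, $A'I$ and $0$. The diagonal blocks therefore contribute $AA'\|D\|_F^2+o_p(1)$ to the variance.

For $J\ne J'$,
$$
B_{JJ'}=T_JH_{JJ'},\qquad (BB^T)_{JJ'}=T_JH_{JJ'}+H_{JJ'}T_{J'}-T_JH_{JJ'}T_{J'},
$$
and $T_J\to(1+m)I$ uniformly. Up to $o_p(1)$, the off-diagonal blocks thus contribute an average over pairs $(J,J')$ of a polynomial in $\sqrt nD_J$, $\sqrt nD_{J'}$, $\sqrt nG_{JJ'}$ and $\sqrt nH_{JJ'}$. The polynomial is linear in $\sqrt nD_J$, whose limit has mean zero and is independent of the other arguments. By Lemma A.4, the average tends to zero.

Given $X$, the centered statistic is a weighted sum of independent centered $\chi^2_1$ variables, with weights bounded by $\|\Gamma\|=o_p(1)$. It is therefore asymptotically normal, with variance $AA'(\alpha_1^2v+\alpha_2^2v_2)$.

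For general errors, the coefficient of $\varepsilon_j^2$ in the form is
$$
\Gamma_{jj}=-a\sum_{J\not\ni j}B_{Jj}^TD_JB_{Jj}.
$$
Up to $o_p(1)$, $\sum_j\Gamma_{jj}^2$ is an average over triples of distinct folds of a polynomial that is again linear in $\sqrt nD_J$. It tends to zero for the same reason as above. Thus $\sum_j\Gamma_{jj}(\varepsilon_j^2-1)=o_p(1)$ under either error law.

After this term is removed, the form is affine in each $\varepsilon_j$. Replace the errors by Gaussian ones, one at a time, as in Lindeberg's method. A third-order Taylor expansion bounds the total change in the conditional characteristic function, at a fixed argument, by a constant times
$$
\sum_j\|\Gamma_{j\cdot}\|^3\le\|\Gamma\|\,\|\Gamma\|_F^2=o_p(1).
$$
The Cramér–Wold device completes the proof. ∎

*Proof of Theorem 3.1.* Let $\phi_n(g)=g/(g+1+m_n)$, which converges uniformly to $\phi$ in probability. Let $\hat\nu$ be the image of $\hat w$ under $\phi_n$. It suffices to prove that $\hat\nu$ converges in distribution to $\nu$. Indeed, $s(\hat w)=\int\psi\,d\hat\nu+o_p(1)$, and Lemma A.3 then gives the limits of the losses.

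*Step 1: the mean of $\hat\nu$.* With $x=\phi_n(g)$,
$$
g(gI+T)^{-1}=x\{I+(1-x)\Delta\}^{-1}
=\chi_n(x)I+\sum_{j=1}^3(-1)^jx(1-x)^jD_j+O(\|\Delta\|^4), \tag{B.2}
$$
where $\chi_n(x)=x+O(\|\Delta\|)$ is a scalar. Both remainders are uniform in $x\in[0,1]$ when $\|\Delta\|\le1/2$. Lemma A.5 with $D=I$ now gives, uniformly in $w$,
$$
n^{-1}\mathrm{CV}(w)=n^{-1}\|y\|^2-Aa^2+A\Big(\int\phi_n\,dw-a\Big)^2+o_p(1). \tag{B.3}
$$
By Assumption 3, the mean of $\hat\nu$ tends to $a$ in probability.

*Step 2: the optimality condition.* Let $\hat e=y-\Phi_{\hat w}(T)\tilde y$, and define
$$
F(x)=\hat e^T\,x\{I+(1-x)\Delta\}^{-1}\tilde y .
$$
The derivative of (2) at $\hat w$, in the direction of any point mass, is nonnegative. Hence
$$
\int F\,d\hat\nu=\max_{x\in\phi_n(\mathcal G_n)}F(x). \tag{B.4}
$$
Put $\tau_0=\hat e^T\tilde y$ and $\tau_j=\hat e^TD_j\tilde y$. Since $\|\hat e\|\,\|\tilde y\|=O_p(n)$, equation (B.2) gives, uniformly in $x$,
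$$
F(x)=\tau_0\chi_n(x)-\tau_1x(1-x)+\tau_2x(1-x)^2-\tau_3x(1-x)^3+O_p(n^{-0.8}). \tag{B.5}
$$

*Step 3: the coefficients.* Let $\hat b=\int x(1-x)\,d\hat\nu=a(1-a)-\operatorname{Var}(\hat\nu)+o_p(1)$. By (B.2) and Step 1,
$$
\Phi_{\hat w}(T)-aI=o_p(1)I-\hat bD_1+O(\|\Delta\|^2),
$$
where the $o_p(1)$ factor is a scalar. Therefore, for $j=1,2,3$,
$$
\tau_j=\tilde y^TD_je+o_p(1)\,\tilde y^TD_j\tilde y+\hat b\,\tilde y^TD_jD_1\tilde y+O_p(n\|\Delta\|^{j+2}).
$$

Multiply by $n^{(j-1)/2}$. The last term then tends to zero. By Lemma A.5 and $\operatorname{tr}(D_jG)=0$, the first term is $O_p(1)$ and the second is $o_p(1)$. The third equals $\hat bA\,n^{(j-1)/2}\operatorname{tr}(D_jD_1)+o_p(1)$, by the same lemma, because $\|D_jD_1\|_F\le\|D_j\|_F\|D_1\|$ and $\|[G]-I\|\to0$.

Define $V_n^*=a(1-a)+Z_{1n}/(Av)$. With (B.1), this gives
$$
\tau_1=Av\{V_n^*-\operatorname{Var}(\hat\nu)\}+o_p(1),\qquad 
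\sqrt n\,\tau_2=Z_{2n}+o_p(1),\qquad \tau_3=O_p(n^{-1}). \tag{B.6}
$$
Since $m/A=1-a$, Lemma B.1 shows that $(V_n^*,Z_{2n})$ converges to $(V^*,Z_2)$, where $V^*$ has the law (3) and is independent of $Z_2$.

*Step 4: passage to the limit.* Let $c^{(n)}=(\tau_0,\tau_1,\tau_2)/\|(\tau_0,\tau_1,\tau_2)\|$. For a unit vector $c$, put
$$
\pi_c(x)=c_0x-c_1x(1-x)+c_2x(1-x)^2 .
$$
As $Z_2\ne0$ almost surely, $1/|\tau_2|=O_p(\sqrt n)$. By (B.5) and (B.6), the difference between $F/\|(\tau_0,\tau_1,\tau_2)\|$ and $\pi_{c^{(n)}}$ is uniformly $o_p(1)$.

The sequence $(\hat\nu,c^{(n)},V_n^*,Z_{2n})$ is tight. Let $(\nu',c,V^*,Z_2)$ be any subsequential limit in distribution. Almost surely, $\nu'$ is carried by $\mathcal K$ and has mean $a$, and (B.4) gives
$$
\int\pi_c\,d\nu'=\max_{\mathcal K}\pi_c .
$$
By construction, $c_1^{(n)}\tau_1\ge0$ and $c_2^{(n)}\tau_2\ge0$, while $c_2^{(n)}\tau_1=c_1^{(n)}\tau_2=o_p(1)$. By (B.6), these become
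$$
c_1\{V^*-\operatorname{Var}(\nu')\}\ge0,\qquad c_2Z_2\ge0,\qquad c_2\{V^*-\operatorname{Var}(\nu')\}=0 .
$$
There are two cases.

If $c_2\ne0$, then $\operatorname{Var}(\nu')=V^*$, and hence $V^*=V$. Since $\nu'$ maximizes $\int\pi_c$, it maximizes $c_2\int x^3$ among distributions with the same mean and variance. The sign of $c_2$ is that of $Z_2$, so $\nu'=\nu_V^{\operatorname{sign}Z_2}$.

If $c_2=0$, then $c_1\ne0$. Otherwise $\nu'$ would be concentrated at an endpoint of $\mathcal K$, and could not have mean $a$. If $c_1>0$, then $\nu'$ maximizes the variance given the mean, so $\operatorname{Var}(\nu')=V_+\le V^*$. Likewise, if $c_1<0$, then $\operatorname{Var}(\nu')=V_-\ge V^*$. Either way, $\operatorname{Var}(\nu')=V$. Every distribution on $\mathcal K$ with mean $a$ and variance $V$ then maximizes $\int\pi_c$, and is carried by the at most two maximizers of this quadratic. There is only one such distribution, so $\nu'=\nu_V^+=\nu_V^-$.

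In both cases $\nu'=\nu_V^{\operatorname{sign}Z_2}$. The sign of $Z_2$ is symmetric and independent of $V^*$, so every subsequential limit has the law of $\nu$. ∎

*Proof of Corollary 3.2.* As $a\in\mathcal K$, equation (B.3) restricted to point masses gives $\phi_n(\hat g)\to a$. Hence $s(\hat g)\to\psi(a)=s_*$. The limits of the ratios follow from Theorem 3.1 and Lemma A.3.

The function $\psi$ is strictly concave and satisfies $\psi(x)\ge x$. Thus $a\le S\le s_*$, with $S=s_*$ exactly when $V=0$. Since $0=V_-<V_+$, this is the event $V^*\le0$. Finally, $\ell_m$ is strictly increasing on $[a,1]$, and the mean in (3) is zero when $\kappa=1$. ∎

## Appendix C: Proofs of Theorems 3.3 and 3.4

Let $t_1,\dots,t_n\ge1$ be the eigenvalues of $T$, with mean $\bar t$ and maximum $t_+$, and let $d_n^2=\sum_i(t_i-\bar t)^2$. Both theorems rest on the fact that the criterion identifies $\Phi_w(1)$ once $d_n$ diverges.

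**Lemma C.1.** *Suppose that $t_+=O_p(1)$, that $d_n\to\infty$ in probability, and that*
$$
\mathrm{CV}(w)=C_0+\sum_i\omega_i\{\Phi_w(t_i)-\Phi_0(t_i)\}^2-2R_1(\Phi_w(T))+R_2(\Phi_w(T)^2), \tag{C.1}
$$
*where the random quantities $C_0,\omega_i,\Phi_0,R_1,R_2$ do not depend on $w$. Suppose also that:*

1. *Both $\max_i\omega_i$ and $\max_i\omega_i^{-1}$ are $O_p(1)$, with $\omega_i>0$.*
2. *The $R_j$ are linear. There are a $\sigma$-field $\mathcal F$ that determines $T$, events $\Omega_n$ of probability tending to one, and an $\mathcal F$-measurable $\Lambda_n=O_p(1)$, such that $\mathbb E[R_j(D)^21_{\Omega_n}\mid\mathcal F]\le\Lambda_n\|D\|_F^2$ for all $\mathcal F$-measurable symmetric block diagonal $D$.*
3. *On $[1,t_+]$, $\Phi_w-\Phi_0=qf_w$. The function $q$ does not depend on $w$, and $q$, $1/q$, $\Phi_0$ and their first two derivatives are uniformly $O_p(1)$. With $b_w=|f_w'(1)|$, it holds that $b_w/t^2\le|f_w'(t)|\le b_w$ and $|f_w''(t)|\le2b_w$.*

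*Put $N(w)=\sqrt n\,|f_w(\bar t)|+d_nb_w$. Then, for any possibly random $w_0\in\mathcal W$,*
$$
|s(\hat w)-\Phi_0(1)|+b_{\hat w}=O_p\big(\{1+N(w_0)\}/d_n\big).
$$

*Proof.* Write $\lesssim$ for inequality up to an $O_p(1)$ factor that does not depend on $w$, or on the function $h$ below. By the mean value theorem,
$$
\sum_if_w(t_i)^2\ge\frac1{2n}\sum_{i,j}\{f_w(t_i)-f_w(t_j)\}^2\ge b_w^2d_n^2/t_+^4 .
$$
Also, $\{\sum_if_w(t_i)^2\}^{1/2}$ differs from $\sqrt n|f_w(\bar t)|$ by at most $b_wd_n$. Hence the sum in (C.1) is bounded above and below by $N(w)^2$, up to $O_p(1)$ factors.

For twice continuously differentiable $h$, Taylor's formula reads
$$
h(t)=h(\bar t)+h'(\bar t)(t-\bar t)+\int_1^{t_+}h''(x)\eta_x(t)\,dx,
$$
where $\eta_x(t)=|t-x|$ if $x$ lies between $\bar t$ and $t$, and $\eta_x(t)=0$ otherwise. In particular, $\|\eta_x(T)\|_F\le d_n$. By condition 2 and Markov's inequality, the three variables
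$$
n^{-1/2}|R_j(I)|,\qquad d_n^{-1}|R_j(T-\bar tI)|,\qquad d_n^{-1}\int_1^{t_+}|R_j(\eta_x(T))|\,dx
$$
are $O_p(1)$. Thus, simultaneously for all $h$,
$$
|R_j(h(T))|\lesssim\sqrt n\,|h(\bar t)|+d_n(\|h'\|_\infty+\|h''\|_\infty). \tag{C.2}
$$

Apply (C.2) to $\Phi_w-\Phi_0=qf_w$ and to $\Phi_w^2-\Phi_0^2=(\Phi_w+\Phi_0)qf_w$. The function $\Phi_w$ and its first two derivatives are bounded by $2$. Since $d_n\le t_+\sqrt n$ and $\|f_w\|_\infty\le|f_w(\bar t)|+t_+b_w$, both bounds are $\lesssim N(w)$. The inequality $\mathrm{CV}(\hat w)\le\mathrm{CV}(w_0)$ now gives
$$
N(\hat w)^2\lesssim N(\hat w)+N(w_0)^2+N(w_0),
$$
so $N(\hat w)\lesssim1+N(w_0)$. Finally, $s(w)-\Phi_0(1)=q(1)f_w(1)$, and $|f_w(1)|+b_w\lesssim N(w)/d_n$. ∎

*Proof of Theorem 3.3.* If $k$ does not diverge, it is constant along a subsequence. Along that subsequence the oracle property fails, by Corollary 3.2. Suppose therefore that $k\to\infty$.

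For Gaussian covariates, $H$ is a uniformly distributed projection of rank $p$. Hence $H_{JJ}$ has the law of
$$
(Y_1^TY_1+Y_2^TY_2)^{-1/2}\,Y_1^TY_1\,(Y_1^TY_1+Y_2^TY_2)^{-1/2},
$$
where $Y_1$ and $Y_2$ are independent standard Gaussian matrices of sizes $p\times k$ and $(n-p)\times k$. Use the condition on $k/n$, the Davidson–Szarek bound, and a union bound over the folds. With probability tending to one, all eigenvalues $1-1/t_i$ of $[H]$ then lie in a fixed compact subset of $(0,1)$.

The map $x\mapsto1/(1-x)$ expands distances on $[0,1)$, so
$$
d_n^2\ge\|[H]-(p/n)I\|_F^2\ge\sum_J\ \sum_{i,j\in J,\ i\ne j}H_{ij}^2 .
$$
By Lemma A.4 and its proof, applied with folds of size one, $nH_{12}^2$ has limiting mean $\gamma(1-\gamma)$ and bounded variance, and is asymptotically uncorrelated with $nH_{34}^2$. The last sum has $n(k-1)$ terms, and each shares an index with a fraction $O(1/n)$ of them. By exchangeability, it equals $(k-1)\{\gamma(1-\gamma)+o_p(1)\}$. Thus $d_n\to\infty$.

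Given $H$ and $\|X\beta\|$, the direction of $X\beta$ is uniform in the range of $H$. On an enlarged probability space, one can therefore write $X\beta=g_n^{1/2}H\zeta$, with $\zeta\sim\mathcal N(0,I_n)$ independent of $(H,\varepsilon)$. Here $g_n=\|X\beta\|^2/\|H\zeta\|^2\to g_*$ in probability. Define
$$
R_1(D)=\tilde y^TDy-g_n\operatorname{tr}(DH),\qquad 
R_2(D)=\tilde y^TD\tilde y-g_n\operatorname{tr}(DH)-\operatorname{tr}(DQ).
$$
The expansions in the proof of Lemma A.5 hold with $(g_n,H\zeta,H)$ in place of $(\hat\theta,\mu,G)$, and without the term $\operatorname{tr}(D\Xi)$. This verifies condition 2 of Lemma C.1, with $\mathcal F=\sigma(H)$ and $\Omega_n=\{g_n\le2g_*\}$.

Since $[H]=I-T^{-1}$ and $Q=T-I$, completing the square in (2) gives (C.1), with
$$
\omega_i=(1-1/t_i)(g_n+t_i),\qquad \Phi_0(t)=\frac{g_n}{g_n+t}.
$$
Condition 1 follows from the eigenvalue bounds. Condition 3 holds with $q(t)=t/(g_n+t)^2$ and
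$$
f_w(t)=\int\frac{(g-g_n)(g_n+t)}{g+t}\,dw(g),\qquad 
f_w'(t)=\int\frac{(g-g_n)^2}{(g+t)^2}\,dw(g),
$$
because $g+1\le g+t\le t(g+1)$.

It remains to choose $w_0$. Take $g'_n\in\mathcal G_n$ with $g_n'\to g_*$. For the point mass at $g_n'$, both $f_w(\bar t)$ and $b_w$ are $o_p(1)$. For the point masses at the two ends of $\mathcal G_n$, the values of $f_w(\bar t)$ have opposite signs and are bounded away from zero, by Assumption 3. Moving weight $o_p(1)$ from $g_n'$ to one of the ends therefore gives a $w_0$ with $f_{w_0}(\bar t)=0$ and $b_{w_0}=o_p(1)$.

Thus $N(w_0)=o_p(d_n)$, and Lemma C.1 yields
$$
\int\frac{(g-g_n)^2}{(g+1)^2}\,d\hat w(g)=o_p(1).
$$
Hence $\hat w\to\delta_{g_*}$ and $s(\hat w)\to s_*$. The oracle property follows from the expansion of $L_{\rm in}$ in Lemma A.3, which does not involve the folds. ∎

*Proof of Theorem 3.4.* Here $T$ is diagonal, with entries $t_i=1+m_n\rho_i+\Xi_{ii}$. Hence
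$$
d_n\ge m_n\Big\{\sum_i(\rho_i-\bar\rho)^2\Big\}^{1/2}-\|\Xi\|_F .
$$
The sum $\sum_i(\rho_i-1)^2$ has mean $2n\kappa_n/p$ and variance $O(\kappa_n)$, while $n(\bar\rho-1)^2=O_p(1)$. By Lemma A.3, $1/d_n=O_p(\kappa_n^{-1/2})$.

With $R_1$ and $R_2$ as in Lemma A.5, equation (C.1) holds with
$$
\omega_i=(\hat\theta+m_n)\rho_i,\qquad \Phi_0\equiv\hat a=\hat\theta/(\hat\theta+m_n).
$$
The conditions of Lemma C.1 are satisfied with $\mathcal F=\sigma(X)$, $q=1$ and $f_w=\Phi_w-\hat a$. In this case,
$$
b_w=\int\frac{g}{(g+1)^2}\,dw(g)=\int s(g)\{1-s(g)\}\,dw(g).
$$

The weights $w_0=(1-\hat a)\delta_0+\hat a\delta_\infty$ have $N(w_0)=0$. Therefore $|s(\hat w)-\hat a|+b_{\hat w}=O_p(\kappa_n^{-1/2})$. By Lemma A.3, $L_{\rm out}$ is a quadratic in $s(w)$ with bounded curvature, minimizer $\hat a+O_p(n^{-1/2})$, and minimum bounded away from zero. Since $\kappa_n=O(n)$, it follows that $r_{\rm out}(\hat w)=1+O_p(\kappa_n^{-1})$. Moreover, $m_n\ge m-o_p(1)$ gives $s(\hat w)\le a+o_p(1)$. As $a<s_*$, this proves the claim about $r_{\rm in}(\hat w)$.

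It remains to treat selection. By (C.2), the last two terms of (C.1) are uniformly $O_p(\sqrt n)$. Put
$$
t_-=\min_it_i,\qquad g_0=\hat\theta/m_n,\qquad g_1=g_0(1+t_-)/2,\qquad g_2=g_0t_- .
$$
Then $s(g_0)=\hat a$ and $t_-\ge1+m\rho_--o_p(1)$. With probability tending to one, $g_0$, $t_+$ and all the $\omega_i$ lie between two positive constants.

For $g\le g_2$, every $g/(g+t_i)$ is at most $\hat a$. Each summand in (C.1) is therefore decreasing in $g$ on $[0,g_2]$. Between $g_1$ and $g_2$, it falls by at least
$$
\omega_i\Big(\frac{g_2}{g_2+t_i}-\frac{g_1}{g_1+t_i}\Big)^2,
$$
which is bounded below by a positive constant. Since $\mathcal G=[0,\infty]$, the set $\mathcal G_n$ contains a point $g_2+o_p(1)$. Hence $\hat g>g_1$ with probability tending to one.

Consequently, $s(\hat g)-\hat a\ge s(g_1)-s(g_0)$ is bounded below by a positive constant. The claim about $r_{\rm out}(\hat g)$ follows from Lemma A.3. ∎
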